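# On the Chvátal rank of relaxations of the cut polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Chvátal rank of a convex set is the number of rounds of Chvátal–Gomory cuts needed to reach its integer hull. For the maximum cut problem on $n$ nodes, the known lower and upper bounds have order $n$ and $n^4$. We show that the true order is $n^{7/2}$, up to logarithmic factors. The upper bound holds for every relaxation of the cut polytope in the 0/1 cube of the edge variables. The lower bound holds for every such relaxation that, after contraction of the graph to at most $n/\log^4 n$ nodes, has an integrality gap of at least $2^{-n}$ for one objective with integral weights bounded by $n$. This covers the metric polytope and the Goemans–Williamson relaxation. It also covers every relaxation obtained by projecting out continuous variables from a linear program of size at most $2^{n/\log^5 n}$ or a semidefinite program of size at most $2^{n^{1/8}}$.

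## 1. Introduction

Let $P\subseteq\mathbb R^d$ be a compact convex set. For $c\in\mathbb Z^d$, the inequality $c^Tx\le\lfloor\max_{P}c^Tx\rfloor$ is a *Chvátal–Gomory cut* for $P$. The points that satisfy all these cuts form the *closure* $P'$. Put $P^{(0)}=P$ and $P^{(t+1)}=(P^{(t)})'$. The *Chvátal rank* of $P$ is the least $t$ for which $P^{(t)}$ is the convex hull of $P\cap\mathbb Z^d$. Chvátal [3] proposed it as a measure of the difficulty of an integer program.

Bockmayr, Eisenbrand, Hartmann and Schulz [1] proved that polytopes in $[0,1]^d$ have rank $O(d^3\log d)$. Eisenbrand and Schulz [6] improved this to $O(d^2\log d)$, and Del Pia [5] recently obtained $O(d^2)$. Rothvoß and Sanità [13] constructed polytopes of rank $\Omega(d^2)$. These polytopes are built for the purpose, and they leave open the rank of the relaxations used in combinatorial optimization.

In this paper we study the maximum cut problem. The *cut polytope* $\mathrm{CUT}_n\subseteq[0,1]^d$, with $d=\binom n2$, is the convex hull of the incidence vectors of the cuts of the complete graph on the nodes $0,\dots,n-1$. A *relaxation* is a compact convex set $P\subseteq[0,1]^d$ whose integral points are exactly these vectors. The standard example is the *metric polytope*, defined by the triangle inequalities. Chvátal, Cook and Hartmann [4] gave a lower bound for the maximum cut problem that is linear in $n$, and we know of no better published bound. The upper bound that follows from [5] is $O(n^4)$.

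We show that every relaxation has rank $O(n^{7/2}\log n)$. We then show that a relaxation has rank at least $n^{7/2}/\log^{11}n$, for large $n$, as soon as it has a *gap on $m+1$ nodes* for some $m\le n/\log^4n$. This means that, after all other nodes are contracted into node $0$, it overestimates the maximum cut by at least $2^{-n}$ for one choice of integral weights bounded by $n$. A gap on five nodes is enough.

Known lower bounds on extended formulations give such a gap for every relaxation with a linear description of size at most $2^{n/\log^5n}$ or a semidefinite description of size at most $2^{n^{1/8}}$. All these relaxations therefore have rank $n^{7/2+o(1)}$. Cuts are always taken in the edge variables, and any additional variables are continuous. We make no claim about formulations with additional integer variables.

The paper is organized as follows. Section 2 fixes notation. In Section 3 we obtain the upper bound by combining the scaling argument of [1] with random rounding. Each of the $O(n^2\log n)$ bits of a facet normal then costs $O(n^{3/2})$ rounds.

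The lower bound follows the plan of [13], which goes back to [4]: one tracks a point just outside a face whose normal has no good integral approximation. Section 4 constructs a normal that is hard to approximate in the nuclear norm, at a quadratic number of scales. To realize it on the cut polytope we need auxiliary nodes, and their edges could be used to build better cuts. Section 5 prevents this by secret sharing, an idea borrowed from private circuits and zero-knowledge proofs [9,10]. Section 6 attaches the construction to an arbitrary gap and proves the main result.

## 2. Preliminaries

Logarithms are to base 2. A cut is given by a vector $y\in\{0,1\}^{n-1}$. With $y_0=0$, its incidence vector has entries $x_{ij}=y_i+y_j-2y_iy_j$. This identifies the affine functions on $\mathbb R^d$ with the multilinear polynomials of degree at most two in $y$, which we call *quadratic polynomials*. We use the same letter for both, so a quadratic polynomial can be evaluated at any point of $\mathbb R^d$. For example, $y_i$ takes the value $x_{0i}$, and $y_iy_j$ takes the value $(x_{0i}+x_{0j}-x_{ij})/2$. If $c$ and $\beta$ are integral, then the polynomial $\beta-c^Tx$ has integral coefficients.

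For $m<n$ write $z=(y_1,\dots,y_m)$. Let $L_m$ be the affine hull of the cuts with $y_i=0$ for all $i>m$. The monomials $z_i$ and $z_iz_{i'}$, $i<i'$, are affine coordinates on $L_m$.

A relaxation $P$ has a *gap on $m+1$ nodes* if there are a point $u^*\in P\cap L_m$ and an integral vector $w$, supported on the edges between the nodes $0,\dots,m$ and with $\|w\|_\infty\le n$, such that
$$w^Tu^*\ge\max\{w^Tx\mid x\in \mathrm{CUT}_n\}+2^{-n}.$$

We use two standard facts; see [14, Section 23.1] and [1, Theorem 8].

**Lemma 1.** *If $F$ is a face of a rational polytope $R$, then $F^{(t)}=R^{(t)}\cap F$ for all $t$.*

**Theorem 2.** *The convex hull of a set of 0/1 vectors in $\mathbb R^d$ is described by integral inequalities $c^Tx\le\beta$ with $\|c\|_\infty\le d^{d/2}$.*

For a matrix $B$ we write $\|B\|$ for the operator norm, $\|B\|_2$ for the Euclidean norm of its entries, and $\|B\|_*$ for the *nuclear norm*, the sum of its singular values. The norms $\|\cdot\|$ and $\|\cdot\|_*$ are dual to each other. A $k\times l$ matrix $G$ of independent standard Gaussians satisfies $\mathbb E\|G\|\le\sqrt k+\sqrt l$. This bound and the next theorem can be found in [15, Chapter 7].

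**Theorem 3** (Sudakov). *There is a constant $C_0$ such that every bounded set $K\subseteq\mathbb R^N$ can be covered by at most $\exp(C_0\ell^2/r^2)$ Euclidean balls of radius $r$, where $\ell=\mathbb E\sup_{x\in K}g^Tx$ for a standard Gaussian vector $g$.*

## 3. An upper bound for all relaxations

The first lemma is a variant of an argument in [6].

**Lemma 4.** *Let $R\subseteq[0,1]^d$ be a rational polytope, let $J$ be a set of $j$ coordinates, and let $c$, $\beta$ and $g\ge0$ be integral. Suppose that $c^Tx\le\beta+g$ holds on $R$, and that $c^Tx\le\beta$ holds at all points of $R$ whose coordinates in $J$ are integral. Then $c^Tx\le\beta$ holds on $R^{(2j+2g)}$.*

**Proof.** We use induction on $j+g$. There is nothing to prove if $j=0$ or $g=0$. Otherwise pick $i\in J$ and put $t=2j+2g-2$. By induction, $c^Tx\le\beta+1$ holds on $R^{(t)}$. By induction and Lemma 1, $c^Tx\le\beta$ holds at the points of $R^{(t)}$ with $x_i\in\{0,1\}$.

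Thus $0<x_i<1$ on the face $F=\{x\in R^{(t)}\mid c^Tx=\beta+1\}$, and so $F'=\emptyset$. Lemma 1 gives $c^Tx<\beta+1$ on $R^{(t+1)}$, and one more round completes the proof. □

**Theorem 5.** *If $\mathrm{CUT}_n$ is described by integral inequalities with $\|c\|_\infty\le2^l$, then every relaxation has rank $O(n^2+l\,n^{3/2})$. In particular, every relaxation has rank $O(n^{7/2}\log n)$.*

**Proof.** Separating each infeasible 0/1 point by a rational half-space, as in [1, Section 3], we may enlarge the relaxation $P$ to a rational polytope. Let $\beta(c)$ be the maximum of $c^Tx$ over $\mathrm{CUT}_n$. Put $g=\lceil2n^{3/2}\rceil$ and $t_l=4d+2l(n+g)$. We show by induction on $l$ that $c^Tx\le\beta(c)$ holds on $P^{(t_l)}$ for every integral $c$ with $\|c\|_\infty\le2^l$.

For $l=0$, apply Lemma 4 with all coordinates in $J$; the gap is at most $d$. In particular $P^{(t_0)}$ satisfies the triangle inequalities. Hence a point of $P^{(t_0)}$ is a cut as soon as its $n-1$ coordinates $x_{0i}$ are integral.

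For $l\ge1$ write $c=2c'+e$, where $e$ is zero at the even entries of $c$ and has independent random signs at the odd ones. Then $\|c'\|_\infty\le2^{l-1}$. A cut has at most $n^2/4$ edges. By Hoeffding's inequality, its incidence vector $x$ satisfies $|e^Tx|>n^{3/2}$ with probability at most $2\exp(-2n)$. We can therefore choose $e$ with $|e^Tx|\le n^{3/2}$ for all $2^{n-1}$ cuts. On $P^{(t_{l-1})}$ we obtain
$$c^Tx\le2\beta(c')+\beta(e)\le\beta(c)+2n^{3/2}.$$
Lemma 4, applied to the coordinates $x_{0i}$, completes the induction. By Theorem 2 we may take $l=O(n^2\log n)$. □

## 4. Matrices without good integral approximations

In this section matrices have size $k\times(k+1)$, and $N=k(k+1)$. The first lemma explains the role of the nuclear norm. Its proof uses Krivine's rounding [11].

**Lemma 6.** *Let $f$ and $f'$ be homogeneous multilinear polynomials of degree two. Suppose that*
$$\omega+f(a)+f'(b)+a^TBb\ge0\qquad\text{for all }a\in\{\pm1\}^k,\ b\in\{\pm1\}^{k+1}.$$
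*Then $\|B\|_*\le2\omega$.*

**Proof.** Choose $U$ with $\|U\|\le1$ and $\sum_{i,j} B_{ij}U_{ij}=\|B\|_*$. Let $\sinh\theta=1$, so that $\pi/4<\theta<1$, and put $M_{ij}=-\sin(\theta U_{ij})$. The operator norm is submultiplicative under entrywise products, so the power series of the sine gives $\|M\|\le\sinh\theta=1$.

Hence there are jointly Gaussian vectors in $\mathbb R^k$ and $\mathbb R^{k+1}$, each standard, with cross-covariance $M$. Let $a$ and $b$ be their sign vectors. Each of them is uniformly distributed, and $\mathbb E\,a_ib_j=\frac2\pi\arcsin M_{ij}=-\frac{2\theta}\pi U_{ij}$. Taking expectations gives $\omega\ge\frac{2\theta}{\pi}\|B\|_*\ge\frac12\|B\|_*$. □

Define the diagonal shift $\Theta$ by $(\Theta C)_{ij}=C_{i+1,j+1}$, with indices modulo $k$ and $k+1$. Since these moduli are coprime, $\Theta$ permutes the $N$ entries in a single cycle.

**Lemma 7.** *There is a constant $\delta>0$ such that for every large $k$ some 0/1 matrix $T$ satisfies*
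$$\|\Theta C-3C+\lambda T\|_*>\delta k^{3/2}$$
*for all integral matrices $C$ and all real $\lambda$ with $1/2\le|\lambda|\le2^{N/4}$.*

**Proof.** Two integral points in a Euclidean ball of radius $4\rho\sqrt N$ have $\ell_1$-distance at most $64\rho^2N$. We can therefore fix a constant $\rho\in(0,1/4)$ such that every such ball contains at most $2^{N/8}$ integral points. By Theorem 3, applied with $\ell\le3\delta k^2$, we can then fix $\delta$ such that the set $\{B\mid\|B\|_*\le\delta k^{3/2}\}$ is covered by at most $2^{N/8}$ balls of radius $\rho^2\sqrt N$.

Call $T$ *bad* if it violates the assertion. Round the corresponding $\lambda$ to the nearest multiple $\lambda'$ of $\rho^2$. Then the center $B_0$ of one of the covering balls satisfies
$$\|\Theta C-3C+\lambda'T-B_0\|_2\le2\rho^2\sqrt N. \tag{1}$$
There are $O(2^{3N/8})$ pairs $(\lambda',B_0)$. Fix one, and write $\lambda'=c+\theta$ with $c\in\mathbb Z$ and $|\theta|\le1/2$. We count the matrices $T$ that satisfy (1) for some integral $C$.

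Suppose that $|\theta|>\rho$, and let $T$ and $T'$ be two such matrices. Wherever they differ, the corresponding matrices in (1) differ by more than $\rho$. Thus $\|T-T'\|_2\le4\rho\sqrt N$, and there are at most $2^{N/8}$ choices for $T$.

Suppose that $|\theta|\le\rho$. Then $c\ne0$. The integral matrix $I=\Theta C-3C+cT$ is within distance $4\rho\sqrt N$ of $B_0$, so there are at most $2^{N/8}$ choices for $I$. Number the entries $0,\dots,N-1$ along the cycle of $\Theta$, and put $\operatorname{val}(C)=\sum_t3^{N-1-t}C_t$. Then $\operatorname{val}(\Theta C)\equiv3\operatorname{val}(C)$ modulo $3^N-1$. Hence
$$c\cdot\operatorname{val}(T)\equiv\operatorname{val}(I)\pmod{3^N-1}.$$
This congruence has at most $|c|\le2^{N/4}+1$ solutions, and $\operatorname{val}(T)$ modulo $3^N-1$ determines the 0/1 matrix $T$.

Altogether only $O(2^{3N/4})$ of the $2^N$ matrices are bad. □

## 5. Linear systems with hidden solutions

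The equation $\xi+\xi'=\xi''+2\xi'''$ in 0/1 variables makes $\xi''$ the sum modulo 2 of $\xi$ and $\xi'$, and $\xi'''$ their product. Any condition on a bounded number of bits can therefore be written with a bounded number of additional variables and linear equations.

The next lemma rewrites a linear system so that first and second moments reveal nothing about its auxiliary variables. The masking technique is standard in secure computation [9,10]. We give a full proof because we also need to control denominators.

**Lemma 8.** *Consider at most $r$ linear equations in $r$ variables, with integral data of absolute value at most $M\ge r\ge2$. Let $Z$ be the projection of the set of 0/1 solutions onto some of the variables, denoted by $e$. Then there is a system of linear equations in $e$ and $O(r\log^2M)$ further variables $v$ whose 0/1 solutions also project onto $Z$. Moreover, for each $e\in Z$ there is a random 0/1 solution $(e,v)$ such that, for any two variables $\eta,\eta'$ of the new system:*

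(i) *$\mathbb E\,\eta$ is an affine function of $e$;*

(ii) *$\mathbb E\,\eta\eta'$ is a quadratic polynomial in $e$ whose coefficients of degree two lie in $\frac14\mathbb Z$.*

**Proof.** Add to the given system new variables and equations
$$e_i^1+e_i^2=e_i+2e_i^3. \tag{2}$$
Let $\xi$ be the vector of all variables of the enlarged system. We call $e_i^1$ and $e_i^2$ the *linking bits*.

Choose a prime $\kappa=M^{O(1)}$ that exceeds the absolute value of the residual of every equation at every 0/1 point. Let $f$ be the vector consisting of these residuals and of all the polynomials $\xi_i^2-\xi_i$. The zeros of $f$ over the field $\mathbb F_\kappa$ are exactly the 0/1 solutions.

Write $\xi=\xi^1+\dots+\xi^5$ as a sum of five *shares* over $\mathbb F_\kappa$. Number the ten pairs of shares by $l\in\mathbb Z/10\mathbb Z$. Since $f$ has degree two, we have $f(\xi)=\sum_lf^l$, where $f^l$ depends only on the $l$th pair. Introduce vectors $\rho^l$ and $t^l$ over $\mathbb F_\kappa$, and require
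$$t^l=f^l+\rho^l-\rho^{l-1}\quad\text{for all }l,\qquad\sum_lt^l=0. \tag{3}$$

The new system has the bits $e,e^1,e^2,e^3$ and the equations (2). It has the shares and the vectors $\rho^l,t^l$, with all entries written in binary, and the congruences (3). Finally, it requires each linking bit to be congruent to the sum of the five shares of the corresponding coordinate of $\xi$.

Each congruence becomes a linear equation once we introduce its quotient, in binary with a fixed offset, and the products of bits occurring in it. There are $O(r)$ congruences and $O(r)$ products of field elements, so $O(r\log^2M)$ variables suffice. In any 0/1 solution the shares sum to a zero of $f$ with the same linking bits, and hence with the same $e$. Thus $e\in Z$.

Given $e\in Z$, choose $e^1$ uniformly at random. This determines $e^2$ and $e^3$. Extend these values to a solution $\xi$ of the enlarged system. Choose four shares and all $\rho^l$ uniformly and independently, and write field elements by their least nonnegative residues. This determines a solution of the new system.

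Apart from $e$ and $e^3$, each variable has one of three types:

- (A) it is a function of the $l$th pair of shares and of $\rho^{l-1},\rho^l$, for one $l$;
- (B) it is a function of $t=(t^l)_l$;
- (C) it is a function of the five shares of one linking bit.

Fix $\xi$ for the moment. We claim that the joint law of two variables of these types depends on $\xi$ only through the linking bits attached to those of type (C).

Any four shares are uniform and independent. A variable of type (C) is a function of its linking bit and of any four shares. This proves the claim when type (B) does not occur.

For the remaining cases, note that given all shares, the pair $(t,\rho^l)$ is uniform subject to $\sum_{l'} t^{l'}=0$. It is therefore independent of the shares. By (3), a variable of type (A) is a function of $(t,\rho^l)$ and of two shares. This proves the claim when type (B) occurs.

Now average over $e^1$. Each linking bit is uniform, and the tuples $(e_i^1,e_i^2,e_i^3)$ are independent for different $i$. The law of the $i$th tuple depends only on $e_i$. Thus every first moment depends on at most one $e_i$, which gives (i). The same holds for every second moment, unless both variables belong to $e$ or $e^3$ and have different indices. In that case the moment is a product of two factors of the form $e_i$ or $\mathbb E\,e_i^3=(1-e_i)/2$. This gives (ii). □

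## 6. A matching lower bound

Throughout this section $n$ is large, and $P$ is a relaxation with a gap on $m+1$ nodes, where $m\le n/\log^4n$. Let $w$ and $u^*$ be as in the definition of a gap, and let $S(z)$ be the quadratic polynomial $\max_{\mathrm{CUT}_n}w^Tx-w^Tx$. Then
$$0\le S\le n^3\ \text{ on }\{0,1\}^m,\qquad S(u^*)\le-2^{-n}.$$
The coefficient of $z_iz_{i'}$ in $S$ is $S_{ii'}=2w_{ii'}$. At least one of these coefficients is nonzero, since otherwise $S(u^*)\ge0$.

Put $k=\lfloor c_1n/\log^3n\rfloor$, where the constant $c_1>0$ is chosen below, and $N=k(k+1)$. Let $\delta$ and $T$ be given by Lemma 7, and put $W=\delta k^{3/2}/128$.

*The visible variables.* A sign is stored as a bit by means of the map $e\mapsto1-2e$. The vector $e$ consists of three parts:

- four *registers* $(p^r,q^r)\in\{\pm1\}^k\times\{\pm1\}^{k+1}$, for $r=1,\dots,4$;
- signs $\alpha_l,\beta_l,\alpha_l',\beta_l'$ for $0\le l\le L=\lceil\log(2n^3)\rceil$, which represent the number $\nu=\sum_l2^l(\alpha_l\beta_l+\alpha_l'\beta_l')/2$;
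- vectors $g_1,\dots,g_m\in\{0,1\}^4$.

Let
$$G=\{1000,\ 0100,\ 1100,\ 0010,\ 0001,\ 0011\}.$$
For $g\in G^m$ put $z_i(g)=1$ if $g_i$ is one of the first three elements of $G$, and $z_i(g)=0$ otherwise. The purpose of this encoding is that $z_i(g)$ is not an affine function of $g_i$.

For a vector $a$, let $a^+$ be its cyclic shift, $a_i^+=a_{i-1}$. Then $(a^+)^TCb^+=a^T(\Theta C)b$. Let $Z$ be the set of all $e$ such that $g\in G^m$ and the following holds. For some *mode* $j\in\{1,2,3,4\}$, sign vectors $a,b$ and signs $\sigma_1,\dots,\sigma_4$, the registers and the number $\nu$ are as in row $j$ of this table.

| $j$ | $\sigma_1(p^1,q^1)$ | $\sigma_2(p^2,q^2)$ | $\sigma_3(p^3,q^3)$ | $\sigma_4(p^4,q^4)$ | $\nu+S(z(g))$ |
|---|---|---|---|---|---|
| 1 | $(a,b)$ | $(a,b)$ | $(a,-b)$ | $(a,-b)$ | $0$ |
| 2 | $(a,b)$ | $(a,-b)$ | $(a,b)$ | $(a,-b)$ | $0$ |
| 3 | $(a,b)$ | $(a,-b)$ | $(a,-b)$ | $(a,b)$ | $0$ |
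| 4 | $(a^+,b^+)$ | $(a,-b)$ | $(a,-b)$ | $(a,-b)$ | $a^TTb$ |

The set $Z$ is a projection of the 0/1 solutions of a linear system with $O(k\log n)$ variables and equations, and with data of size $n^{O(1)}$. To see this, introduce bits for $j,a,b,\sigma$ and $z(g)$. The conditions on each $g_i$ and on each entry of a register involve a bounded number of bits.

For the last column, write each of the $k$ numbers $(Tb)_i$ and each of the $m$ numbers $\sum_{i'>i}S_{ii'}z_{i'}(g)$ in binary, with a fixed offset. This takes one equation and $O(\log n)$ bits per number. The last column is then one linear equation in $O(k\log n)$ products of boundedly many bits.

Lemma 8 turns this system into a system $A(e,v)=A_0$ with $O(k\log^3n)$ variables. We choose $c_1$ so that this number is at most $n/2$.

*The face.* The node variables $y_1,\dots,y_m$ are $z$. We assign further node variables to $e$, $v$ and one more bit $s$. The remaining ones are *unused*. Let $\Psi$ be the quadratic polynomial
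$$\|A(e,v)-sA_0\|_2^2+(1-s)\Big(\sum_i e_i+\sum_i v_i\Big)+\sum_{i=1}^m\big((g_{i1}+g_{i2})(1-z_i)+(g_{i3}+g_{i4})z_i\big)+\sum_{i\text{ unused}}y_i .$$
It is nonnegative on all cuts. Its zeros with $s=0$ are exactly the cuts in $L_m$. Its zeros with $s=1$ are the solutions of $A(e,v)=A_0$ with $z=z(g)$ and with all unused variables zero.

Since $\Theta$ is a permutation, there is a real matrix $C^*$ with $3C^*-\Theta C^*=T$. Put
$$Q=S(z)+\nu+\sum_r(p^r)^TC^*q^r-(1-s)\gamma,$$
where $\gamma$ is the value of the two middle terms at $e=0$. Then $Q=S$ on $L_m$. The table shows that $Q=0$ at all zeros of $\Psi$ with $s=1$. Therefore
$$Q\ge0\quad\text{on the face }\{x\in\mathrm{CUT}_n\mid\Psi(x)=0\}. \tag{4}$$

*A random cut.* Choose $j,a,b,\sigma$ and $g\in G^m$ uniformly and independently. They determine the registers and the value of $\nu$, and $|\nu|\le2^L$.

Expand $\nu$ in digits $d_l\in\{0,\pm1\}$ as follows. Start with $\nu_0=\nu$. For $l<L$ let $d_l=0$ if $\nu_l$ is even, let $d_l$ be a random sign otherwise, and put $\nu_{l+1}=(\nu_l-d_l)/2$. Finally let $d_L=\nu_L$. Given $\nu$, we have $\mathbb E\,d_l=0$ for $l<L$, and hence $\mathbb E\,d_L=\nu/2^L$.

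For each $l$ choose $\alpha_l,\beta_l,\alpha_l',\beta_l'$ uniformly subject to $\alpha_l\beta_l+\alpha_l'\beta_l'=2d_l$. Choose $v$ by Lemma 8. Set $s=1$ and $z=z(g)$, and set the unused variables to zero.

Let $\bar x\in\mathrm{CUT}_n$ be the mean of this random cut. Then $\Psi(\bar x)=Q(\bar x)=0$.

The next lemma says that an integral valid inequality has large slack at $\bar x$, is harmless on $L_m$, or has a huge coefficient.

**Lemma 9.** *Let $h$ be a quadratic polynomial with integral coefficients that is nonnegative on all cuts, and put $\omega=h(\bar x)$. Then one of the following holds:*

(a) *$\omega\ge W$;*

(b) *$h(u)\ge-n^4\omega$ for all $u\in L_m\cap[0,1]^d$;*

(c) *the coefficient $h_{ii'}$ of some monomial $z_iz_{i'}$ in $h$ satisfies $|h_{ii'}|\ge2^{N/5}$.*

**Proof.** Set $s=1$, set the unused variables to zero, and average $h$ over $v$. By Lemma 8 the result is a quadratic polynomial in $z$ and $e$. Its coefficient of $z_iz_{i'}$ is still $h_{ii'}$. When it is written in terms of signs, the coefficient of a product of two register entries lies in $\frac1{16}\mathbb Z$.

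Next average over $\sigma$ and over the representation of $\nu$. The distribution is invariant under negating one register, one pair $(\alpha_l,\beta_l)$, or one pair $(\alpha_l',\beta_l')$. So every monomial that contains exactly one variable of such a group has mean zero. The monomials $\alpha_l\beta_l$ and $\alpha_l'\beta_l'$ have mean $0$ or $\nu/2^L$. What remains has the form
$$f(z,g)+\lambda\nu+\sum_{r=1}^4\big(f_r(p^r)+f_r'(q^r)+(p^r)^TC_rq^r\big).$$
Here $f$ is a quadratic polynomial and $\lambda$ is real. The polynomials $f_r,f_r'$ are homogeneous and multilinear of degree two, and each matrix $16C_r$ is integral.

Substituting row $j$ of the table gives
$$\mathbb E(h\mid j,a,b,g)=\phi(g)+F_j(a,b)\ge0, \tag{5}$$
where $\phi(g)=f(z(g),g)-\lambda S(z(g))$ and $F_j$ is homogeneous and multilinear of degree two. The part of $F_j$ that involves both $a$ and $b$ is $a^TB_jb$, with
$$B_1=C_1+C_2-C_3-C_4,\qquad B_2=C_1-C_2+C_3-C_4,$$
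$$B_3=C_1-C_2-C_3+C_4,\qquad B_4=\Theta C_1-C_2-C_3-C_4+\lambda T.$$

Averaging (5) over $a$ and $b$ shows that $\phi\ge0$ and $\mathbb E\,\phi=\omega$. Averaging it over $g$ shows that $\omega+F_j\ge0$, so $\|B_j\|_*\le2\omega$ by Lemma 6. Hence
$$\|\Theta C_1-3C_1+\lambda T\|_*=\|B_4-B_1-B_2-B_3\|_*\le8\omega. \tag{6}$$

Let $D_i$ be the operation that sums a function over the six values of $g_i$, with the signs $+,+,-,-,-,+$ in the order in which $G$ was listed. It annihilates constants and the four coordinates of $g_i$, and it maps $z_i(g)$ to $1$. Therefore $D_iD_{i'}\phi=h_{ii'}-\lambda S_{ii'}$, whatever the other entries of $g$ are. Averaging over those entries and using $\phi\ge0$, we get
$$|h_{ii'}-\lambda S_{ii'}|\le36\,\omega. \tag{7}$$

Assume that (a) fails. Multiply (6) by 16. Lemma 7 then shows that $|16\lambda|>2^{N/4}$ or $|16\lambda|<1/2$. In the first case, (7) for a pair with $S_{ii'}\ne0$ gives (c).

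In the second case, consider a position where $T$ has the entry 1; clearly $T\neq0$. At this position the matrix $16(\Theta C_1-3C_1+\lambda T)$ has an entry in $16\lambda+\mathbb Z$, whose absolute value is at least $|16\lambda|$. The nuclear norm dominates every entry, so (6) gives $|\lambda|\le8\omega$. By (7), all $|h_{ii'}|$ are at most $H=(36+16n)\omega$.

The restriction of $h$ to $L_m$ is $h_0(z)+\sum_{i<i'}h_{ii'}z_iz_{i'}$ with $h_0$ affine. Since $h$ is nonnegative on cuts, $h_0\ge-\binom m2H$ on $\{0,1\}^m$, and thus on $[0,1]^m$. At a point $u\in L_m\cap[0,1]^d$, each $z_i$ takes a value in $[0,1]$ and each $z_iz_{i'}$ takes a value in $[-1,1]$. Hence $h(u)\ge-m^2H\ge-n^4\omega$, which is (b). □

We now have everything needed for the main theorem.

**Theorem 10.** *Let $n$ be sufficiently large. If a relaxation $P$ of $\mathrm{CUT}_n$ has a gap on $m+1$ nodes for some $m\le n/\log^4n$, then*
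$$\frac{n^{7/2}}{\log^{11}n}\ \le\ \operatorname{rank}(P)\ \le\ O(n^{7/2}\log n).$$

**Proof.** The upper bound is Theorem 5. Put $\tau=\lfloor WN/20\rfloor$. This number has order $k^{7/2}$, so $n^{7/2}/\log^{11}n\le\tau\le n^4$. We show that $P^{(\tau)}\ne\mathrm{CUT}_n$.

Let $\bar u$ be the average of the cuts in $L_m$. Let $\Delta$ be the convex hull of the vectors parallel to $L_m$ that change one coordinate $z_iz_{i'}$ by $\pm1/4$ and fix the other coordinates. Conditioning a uniform $z$ on $z_i=z_{i'}$ or on $z_i\neq z_{i'}$ shows that $\bar u+\Delta\subseteq\mathrm{CUT}_n$.

With $\eta=4^{-n}$, define for $0\le t\le\tau$
$$U_t=(1-\eta)u^*+\eta\Big(\bar u+\frac t\tau\Delta\Big),\qquad\varepsilon_t=2^{-N/10}\Big(1+\frac1W\Big)^t,\qquad Y_t=(1-\varepsilon_t)\bar x+\varepsilon_tU_t.$$
Then $U_t\subseteq P\cap L_m$. Also $\varepsilon_t\le2^{-N/10}\exp(N/20)\le1/(n^4+1)$. In particular $Y_\tau\subseteq P$.

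We claim that $Y_{t+1}\subseteq P^{(i)}$ implies $Y_t\subseteq P^{(i+1)}$. Let $h\ge0$ be a Chvátal–Gomory cut for $P^{(i)}$. The polynomial $h$ has integral coefficients, is nonnegative on $\mathrm{CUT}_n$, and satisfies $h>-1$ on $P^{(i)}$.

Suppose that $h(x)<0$ for a point $x=(1-\varepsilon_t)\bar x+\varepsilon_tu$ with $u\in U_t$. Put $\omega=h(\bar x)$ and $x'=(1-\varepsilon_{t+1})\bar x+\varepsilon_{t+1}u\in Y_{t+1}$. Then
$$h(x')=h(x)+\frac{h(x)-\omega}{W}<-\frac\omega W\le0.$$
We go through the cases of Lemma 9.

In case (a) we get $h(x')<-1$, which is impossible.

In case (b) we get $h(x)\ge(1-\varepsilon_t-n^4\varepsilon_t)\,\omega\ge0$, contrary to the choice of $x$.

In case (c), change the coordinate $z_iz_{i'}$ of $u$ by $\eta/(4\tau)$ in the direction in which $h$ decreases. The new point lies in $U_{t+1}$. At the corresponding point of $Y_{t+1}$, the value of $h$ is at most
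$$h(x')-\varepsilon_{t+1}\frac{\eta}{4\tau}2^{N/5}<-\frac{2^{N/10-2n}}{4n^4}<-1,$$
because $N$ has order $n^2/\log^6n$. This is again impossible, and the claim follows.

Thus $P^{(\tau)}$ contains the single point $x$ of $Y_0$. Both $\bar x$ and $L_m$ satisfy $\Psi=0$, so $\Psi(x)=0$. Moreover,
$$Q(x)=\varepsilon_0\big((1-\eta)S(u^*)+\eta S(\bar u)\big)\le\varepsilon_0\big(-2^{-n-1}+4^{-n}n^3\big)<0.$$
By (4), $x\notin\mathrm{CUT}_n$. □

It remains to check the hypothesis for the relaxations named in the introduction.

**Corollary 11.** *For large $n$, the bounds of Theorem 10 hold for each of the following relaxations $P$ of $\mathrm{CUT}_n$:*

(i) *the metric polytope, the Goemans–Williamson relaxation [7], and their intersection;*

(ii) *any relaxation that is a projection of a polyhedron with at most $2^{n/\log^5n}$ inequalities;*

(iii) *any relaxation that is a projection of an affine section of the cone of positive semidefinite matrices of order at most $2^{n^{1/8}}$.*

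**Proof.** (i) Let $u^*\in L_4$ have the value $5/8$ on the ten edges between the nodes $0,\dots,4$. It satisfies the triangle inequalities, and the matrix $(1-2u_{ij}^*)$, with unit diagonal, is positive semidefinite. Its total weight on these edges is $25/4$, while a cut has weight at most $6$.

For the other two parts let $m=\lfloor n/\log^4n\rfloor$. Intersecting with $L_m$ does not increase the size of a description.

(ii) Braun, Fiorini, Pokutta and Steurer [2] proved the following. Suppose that a polyhedron in the coordinates $z_i,z_iz_{i'}$ contains the $2^m$ points given by $z\in\{0,1\}^m$. Suppose also that on it the linearization of $(1-\sum_{i\in I}z_i)^2$ is at least $-1$, for every $I\subseteq\{1,\dots,m\}$. Then every extended formulation of this polyhedron has $2^{\Omega(m)}$ inequalities.

Hence one of these polynomials is below $-1$ somewhere on $P\cap L_m$. In the edge variables it reads
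$$1+(|I|-2)\sum_{i\in I}x_{0i}-\sum_{i<i'\in I}x_{ii'}.$$
So $P$ has a gap on $m+1$ nodes.

(iii) Let $r$ be an odd integer of order $m^{1/7}$. Suppose that $P$ has no gap on $m+1$ nodes. For a set $I\subseteq\{1,\dots,m\}$ of size $r$, take unit weights on the edges within $I$. This shows that the linearization of $(\sum_{i\in I}z_i-r/2)^2-1/8$ is nonnegative on $P\cap L_m$. By the factorization theorem [8], the matrix of values of these polynomials, indexed by $I$ and $z\in\{0,1\}^m$, has positive semidefinite rank at most $2^{n^{1/8}}+1$.

Now use the following two results of Lee, Raghavendra and Steurer [12, Theorems 3.8 and 5.3]. First, let $f:\{0,1\}^r\to[0,1]$ satisfy $\mathbb E\,Df<-\varepsilon$ for a pseudo-density $D$ of degree $r$. For $m\ge 2r$, the matrix $(f(z_I))_{I,z}$ then has positive semidefinite rank at least
$$\Big(\frac{c_2\,\varepsilon m}{r^3\|D\|_\infty\log m}\Big)^{r/4}\Big(\frac{\varepsilon}{\|D\|_\infty}\Big)^{3/2}\sqrt{\mathbb E f},$$
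where $c_2>0$ is a constant. Second, for odd $r$ there is such a $D$ with $\|D\|_\infty\le r^{3/2}$ and $\mathbb E\,D\,(\sum_i z_i-r/2)^2=0$.

Taking $f=((\sum_i z_i-r/2)^2-1/8)/r^2$ and $\varepsilon=1/(9r^2)$ gives rank $2^{\Omega(m^{1/7})}$, a contradiction. □

Comparing Corollary 11(i) with the first statement of Theorem 5 shows that, for the cut polytope, the bit length allowed by Theorem 2 is needed up to logarithmic factors.

**Corollary 12.** *The polytope $\mathrm{CUT}_n$ has a facet whose primitive integral normal has an entry of absolute value $2^{\Omega(n^2/\log^{11}n)}$.*
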